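\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Aut}{Aut}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Asymptotic spectra of overlapping marginals]{Asymptotic spectra of the overlapping marginals of a random tensor}
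\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The marginals of a random tensor can all be seen as operators on the full tensor product. We study them jointly for a complex Gaussian tensor with a fixed number of parties, each of dimension much larger than $(\log D)^{3/2}$, where $D$ is the total dimension. We find the limiting norm and spectrum of every polynomial in the normalized marginals. The limit is given by dipole insertions on rooted colored graphs.
We then consider balanced marginals, for which the ratio of the traced dimension to the kept dimension tends to some $c_i\in(0,\infty)$. Polynomials in such marginals have no outliers if and only if $\sum_i 1/(1+c_i)\le 1$. In the absence of complementary marginals, this is the threshold between strong and merely weak asymptotic freeness. Beyond it the outliers carry the random state, and we compute the best fidelity with which a fixed spectral method recovers it. Finally, we show that with high probability the four marginals of two balanced bipartitions determine the state among pure states, with a stability constant independent of the dimension.
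\end{abstract}
\maketitle

\noindent{\bf Keywords:} random tensors, random quantum states, marginals, strong convergence, outliers, colored graphs, conditional freeness

\section{Introduction}
The question studied here comes from \cite{DLN} and \cite{Dar}. Let $X\in\cH_A\otimes\cH_B\otimes\cH_C\otimes\cH_D$ be a Gaussian tensor, with $N_B=N_C$ large and $N_D\sim cN_A$. Dartois, Lionni and Nechita proved that, once $\cH_B$ is identified with $\cH_C$, the marginals $V_{AB}$ and $V_{AC}$ are asymptotically free, so that their moments are those of marginals of two independent tensors. Dartois computed the resolvent of their product, also for fixed $N_B=N_C$, and asked for precise results on general marginals of $n$-partite tensors.

Two marginals of one state are of course related, and it is this relation that matters in quantum information. To see it, we make no identification between parties. We let the marginal $V_S$ of a set $S$ of parties act on the whole space, as the identity outside $S$, and we look at spectra rather than moments. What is the spectrum of a polynomial in the $V_S$? When does it reveal that the marginals come from a single tensor, and how much of the tensor does it reveal?\\

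We answer these questions for a fixed number of parties whose dimensions are all much larger than $(\log D)^{3/2}$, where $D$ is the total dimension. Our main result, Theorem \ref{thm:main}, gives the limiting norm and spectrum of every polynomial in the $2^n-1$ normalized marginals. In the limit, a marginal inserts or removes a dipole at the root of a colored graph. Moments only explore the graphs that can be reached from the trivial one. The other graphs can produce outliers.

We then solve the limit model for balanced marginals $V_{S_1},\dots,V_{S_r}$, that is, when the ratios of traced to kept dimension have limits $c_i\in(0,\infty)$. By Theorem \ref{thm:threshold}, no polynomial has outliers if and only if
\[
\sum_{i=1}^r\frac1{1+c_i}\le 1 .
\]
Suppose that no two of the sets are complementary. Theorem \ref{thm:recovery} shows that, beyond this threshold, the low energy space of the regularized sum of the inverse marginals is correlated with the state. The fidelity is explicit, and no fixed polynomial in the marginals does better. For $V_{AB},V_{AC}$ as above, with all four dimensions large, strong freeness holds exactly when $c\ge1$, and for $c<1$ the fidelity is $\min(1,2-2c)$. For $V_{AB},V_{AC},V_{AD}$ and equal dimensions it is $3/4$. Complementary marginals carry more information. By Theorem \ref{thm:stable}, one complementary pair and any third balanced marginal recover the state with fidelity arbitrarily close to one, and two complementary pairs determine it among pure states with a dimension-free stability constant.\\

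Convergence of the norms of all polynomials, called strong convergence, was first proved by Haagerup and Thorbj{\o}rnsen for independent GUE matrices \cite{HT05}. For \emph{independent} GUE matrices acting on overlapping tensor factors, it was obtained by Magee and Thomas in a modified model \cite{MT}, and by Chen, Garza-Vargas and van Handel in general \cite{CGV}. No outliers occur there. The intrinsic freeness bounds of \cite{BBvH} allow dependent Gaussian matrices, and would give another route to norm convergence when some large party belongs to none of the sets $S_i$. When the sets cover all the parties, the covariance parameter in these bounds is of order one. The theories of tensor freeness \cite{BB,CGL,NP} concern moments. That marginals determine a generic pure state goes back to \cite{LW}. For half-body marginals, uniqueness among pure states is due to \cite{WHG,ZSZ}, and robustness of determination by marginals is studied in \cite{YSCZ}. We are not aware of an earlier dimension-free estimate for half-body marginals.

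Several ingredients are borrowed. Colored graphs and dipoles are standard in tensor models \cite{Gur}. Bounding norms by Wick expansions of high order goes back to \cite{HT99}, and splitting a tensor matrix model into almost isometric creation operators and their adjoints is central in \cite{MT}. The balanced model turns out to be a conditionally free product \cite{BLS}. The relation of this notion to outliers of the type found in \cite{BBP} is developed in \cite{CDG}. Our lower bound on sums of operators is in the spirit of \cite{Leh}, and taking inverses is the analogue of the optimal preprocessing in phase retrieval \cite{MM,LAL}.\\

Three questions are left open: 1. The spectra when some parties have bounded dimension, as in the second regime of \cite{Dar}. 2. Whether estimators that are not spectral can correlate with the state below the threshold. 3. The fluctuations of the outliers.\\

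\noindent\textbf{Organization of the paper:} Section \ref{sec:general} introduces the graphs and proves Theorem \ref{thm:main}, which follows from Lemma \ref{lem:gram} and Proposition \ref{prop:action}. Section \ref{sec:balanced} treats balanced marginals by decomposing each graph into a core and a sequence of dipoles.

\section{The general regime}\label{sec:general}
\subsection{The spectrum at large \texorpdfstring{$N$}{N}}
Fix $n\ge2$, and let $\cH=\bigotimes_{a=1}^n\bC^{N_a}$ with all $N_a\ge2$. For $S\subseteq[n]=\{1,\dots,n\}$ put $D_S=\prod_{a\in S}N_a$, and write $D=D_{[n]}$, $N=\min_aN_a$ and $\tr=D^{-1}\Tr$. Throughout the paper, limits are taken along a sequence of dimensions such that
\begin{equation}\label{eq:regime}
\frac{N}{(\log D)^{3/2}}\to\infty,\qquad \frac{D_{S^c}}{D_S}\to c_S\in[0,\infty]\quad\text{for every }S\subseteq[n].
\end{equation}
The second condition always holds along a subsequence. The first holds, for instance, for $K\to\infty$ qubits grouped into parties of at least $2\log_2K$ qubits each. ``With high probability'' means with probability tending to one.

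Let $X\in\cH$ have independent standard complex Gaussian entries, so that $\psi=X/\|X\|$ is a uniformly distributed pure state. For $S\neq\emptyset$ we define the marginal and its normalized version, both acting on $\cH$, by
\begin{equation}
V_S=\Tr_{S^c}(XX^*)\otimes 1_{S^c},\qquad Z_S=\frac{V_S-D_{S^c}}{D_S+\sqrt D}.
\end{equation}

\noindent{\bf The combinatorial objects.}
\begin{definition}
A \emph{labeled graph of order} $k\ge0$ is an $n$-tuple $\sigma=(\sigma_1,\dots,\sigma_n)$ of permutations of $\{0,\dots,k\}$. It has white vertices $0,\dots,k$ and black vertices $0,\dots,k$, and an edge of color $a$ joins the white vertex $v$ to the black vertex $\sigma_a(v)$. The white vertex $0$ is the \emph{root} and the black vertex $0$ is the \emph{anchor}. The other vertices are \emph{inner}. A \emph{graph} is a labeled graph up to relabeling of the inner white vertices and of the inner black vertices. It need not be connected. The set of graphs is denoted $\cG$.
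\end{definition}

Given $\Gamma\in\cG$ and $S\subseteq[n]$, we form $\Gamma^S$ by inserting a dipole. We add a black vertex $u$ and a white vertex $v$, and join them by all the colors of $S^c$. For each $a\in S$, we join $v$ to the former $a$-neighbor of the root, and we join the root to $u$ instead. Let $\Gamma_0$ be the graph of order $0$, and let $\Gamma_*=\Gamma_0^{[n]}$.

Suppose that $\emptyset\ne S\neq[n]$. Then $u$ and $v$ can be recognized in $\Gamma^S$, by following from the root a color of $S$ and then a color of $S^c$. Hence $\Gamma\mapsto\Gamma^S$ is injective and preserves the number of automorphisms. Its image consists of the graphs with inner vertices $u,v$ such that $u$ is joined to the root by all the colors of $S$, and to $v$ by all the colors of $S^c$.

\begin{definition}
On $\ell^2(\cG)$, let $L_S$ be the isometry $\Gamma\mapsto\Gamma^S$ if $\emptyset\ne S\ne[n]$, and let $L_{[n]}=0$. For $S\ne\emptyset$, let $Q_S$ be the projection onto the span of the graphs in which the root is joined to one and the same inner vertex by all the colors of $S$. Put
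\begin{equation}
z_S=\alpha_SQ_S+(1-\alpha_S)(L_S+L_S^*),\qquad \alpha_S=\frac1{1+\sqrt{c_S}}=\lim\frac{D_S}{D_S+\sqrt D}.
\end{equation}
\end{definition}

We prove the following.
\begin{theorem}\label{thm:main}
Assume \eqref{eq:regime}. For every noncommutative polynomial $P$ in variables indexed by the nonempty subsets of $[n]$, we have in probability
\begin{gather}
\|P(Z)\|\to\|P(z)\|,\label{eq:norm}\\
\tr P(Z)\to\langle\Gamma_0,P(z)\Gamma_0\rangle,\qquad \langle\psi,P(Z)\psi\rangle\to\langle\Gamma_*,P(z)\Gamma_*\rangle.\label{eq:states}
\end{gather}
If $P$ is self-adjoint, the spectrum of $P(Z)$ converges in probability to that of $P(z)$ in the Hausdorff distance.
\end{theorem}

By polynomial approximation, \eqref{eq:norm} and \eqref{eq:states} extend to all expressions built from sums, products and continuous functions of self-adjoint elements. We use this freely. In particular, the statement on spectra follows from \eqref{eq:norm}.

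\subsection{The Wick expansion}
To a labeled graph of order $k$ we attach the operator $T(\sigma)$ on $\cH$ with entries
\[
T(\sigma)_{x,y}=\sum\ \prod_{u=1}^kX_{j^u}\prod_{v=1}^k\overline X_{i^v}.
\]
The sum is over the multi-indices $i^0,\dots,i^k,j^0,\dots,j^k$ such that $i^0=x$, $j^0=y$ and $i^v_a=j_a^{\sigma_a(v)}$ for all $a,v$. This operator does not depend on the labeling, and
\begin{equation}\label{eq:insertion}
T(\Gamma_0)=1,\qquad V_S\,T(\Gamma)=T(\Gamma^S).
\end{equation}
Put $W(\sigma)=D^{-k/2}\,{:}T(\sigma){:}$, where the colons denote Wick ordering of each entry \cite[Chapter 3]{Jan}. For a finitely supported function $f$ on labeled graphs, put $W(f)=\sum_\sigma f(\sigma)W(\sigma)$.

Let $\cK_k$ be the space of functions on labeled graphs of order $k$ that are invariant under relabeling, with norm $\|f\|=k!\,\|f\|_{\ell^2}$. Let $\cK=\bigoplus_k\cK_k$ and $\cK_{\le k}=\bigoplus_{l\le k}\cK_l$. We identify a graph $\Gamma$ with the uniform probability on its $k!^2/|\Aut\Gamma|$ labelings. The graphs are then an orthogonal basis of $\cK$, with $\|\Gamma\|^2=|\Aut\Gamma|$. Normalizing this basis identifies $\cK$ with $\ell^2(\cG)$. Since $L_S$ preserves $|\Aut\Gamma|$, the operators $L_S$, $L_S^*$ and $Q_S$ are given by the same formulas in both bases.

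The first fact we need is that $W$ is close to an isometry.
\begin{lemma}\label{lem:gram}
For $f\in\cK_{\le k}$ we have $\big|\bE\tr W(f)^*W(f)-\|f\|^2\big|\le(e^{nk^2/N}-1)\|f\|^2$.
\end{lemma}
\begin{proof}
Wick products of different degrees are orthogonal, so we may assume $f\in\cK_k$. Write $|\pi|=k+1-\#\pi$, where $\#\pi$ is the number of cycles of $\pi$. By Wick's formula,
\[
\bE\tr W(\sigma)^*W(\sigma')=\sum_{\beta,\gamma}\prod_{a}N_a^{-|\sigma_a^{-1}\beta\sigma'_a\gamma|},
\]
where $\beta,\gamma$ run over the permutations fixing $0$. By invariance of $f$, we get $\bE\tr W(f)^*W(f)=k!^2\langle f,Gf\rangle_{\ell^2}$, where $G$ is the convolution by $\prod_aN_a^{-|\pi_a|}$. Finally,
\[
\|G-1\|\le\prod_a\sum_\pi N_a^{-|\pi|}-1=\prod_a\prod_{l=1}^k\Big(1+\frac l{N_a}\Big)-1\le e^{nk^2/N}-1.\qedhere
\]
\end{proof}

The second is that $W$ almost intertwines $z_S$ and $Z_S$, up to orders much larger than $\log D$.
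\begin{proposition}\label{prop:action}
There are linear maps $\hat z_S$ on $\bigcup_k\cK_{\le k}$, changing the order by at most one, such that $Z_SW(f)=W(\hat z_Sf)$ and, for $1\le k\le N$,
\[
\big\|(\hat z_S-z_S)|_{\cK_{\le k}}\big\|\le C\,\frac{k^{3/2}}N+3\,\Big|\frac{D_S}{D_S+\sqrt D}-\alpha_S\Big|.
\]
The constant $C$ depends only on $n$.
\end{proposition}
\begin{proof}
We have $V_S-D_{S^c}={:}V_S{:}$, and for every polynomial $F$ in $X,\overline X$,
\begin{equation}\label{eq:wick}
{:}X_j\overline X_i{:}\ {:}F{:}\ =\ {:}\big(X_j\overline X_i+X_j\partial_{X_i}+\overline X_i\partial_{\overline X_j}+\partial_{\overline X_j}\partial_{X_i}\big)F{:}\,.
\end{equation}
To compute the $(x,y)$ entry of ${:}V_S{:}\,W(\sigma)$, we take $j=(x_S,t)$, $i=(x'_S,t)$ and $F=D^{-k/2}T(\sigma)_{(x'_S,x_{S^c}),y}$, and we sum over $x'_S$ and $t$. The four terms of \eqref{eq:wick} give the following operations on a labeled graph $\sigma$ of order $k$.
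\begin{enumerate}
\item By \eqref{eq:insertion}, the first term is the insertion of a dipole, with weight $\sqrt D$.
\item The second is a sum over inner black vertices $u$. Call $a\in S$ \emph{good} if $\sigma_a(0)=u$, and \emph{bad} otherwise. For a good color the index $x'_a$ is free, which gives a factor $N_a$, and $\sigma_a$ is unchanged. For a bad color, $\sigma_a$ is replaced by $(u\ \sigma_a(0))\circ\sigma_a$. The weight is thus $D_S\prod_{a\text{ bad}}N_a^{-1}$.
\item The third is a sum over inner white vertices $v$. For $a\in S$, $\sigma_a$ is replaced by $\sigma_a\circ(0\ v)$. The weight is $1$.
\item The fourth is a sum over pairs $(u,v)$. We perform (2) at $u$, delete $u$ and $v$, join the loose ends color by color, and relabel in increasing order. The deletion creates a free index exactly for the colors $a\notin S$ with $\sigma_a(v)=u$. We call these good, and the other colors of $S^c$ bad. As the order drops by one, the weight is $D^{-1/2}\prod_{a\text{ good}}N_a=\sqrt D\prod_{a\text{ bad}}N_a^{-1}$.
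\end{enumerate}
We define $\hat z_S$ as the sum of these operations, divided by $D_S+\sqrt D$, followed by the average over relabelings. This average is an $\ell^2$ contraction and does not change $W$. Hence $Z_SW(f)=W(\hat z_Sf)$, and an operation from order $k$ to order $k'$ with $\ell^2$ norm $b$ has norm at most $b\,k'!/k!$ on $\cK$.

Let $S\ne[n]$. Term (1) is $\sqrt DL_S$. The parts of (2) and (4) with no bad color are $D_SQ_S$ and $\sqrt DL_S^*$. To bound the rest, fix $u$ in (2) or $(u,v)$ in (4), and remove the prefactor $D_S$ or $\sqrt D$. What remains is a tensor product over the colors of operators $A_a+N_a^{-1}A'_a$. The good part $A_a$ is induced by a partial injection between sets of permutations, so $\|A_a\|\le1$. The bad part $A'_a$ is induced by a partial map which is at most $k$-to-one. Indeed, a preimage is determined by the value of $\sigma_a(0)\ne u$ if $a\in S$, and by the value of $\sigma_a(v)\ne u$ if $a\notin S$. So $\|A'_a\|\le\sqrt k$, and the tensor product is within
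\[
(1+\sqrt k/N)^n-1=O(\sqrt k/N)
\]
of $\bigotimes_aA_a$. There are $k$ choices in (2). There are $k^2$ choices in (4), where $k'!/k!=1/k$. In both cases the contribution to $\hat z_S$ of the terms with a bad color is $O(k^{3/2}/N)$. The contribution of (3) is at most $k/D_S\le k/N$.

For $S=[n]$, terms (2) and (3) are treated in the same way. Terms (1) and (4) contribute $O((k+1)/\sqrt D)$, and $\sqrt D\ge N$. Lastly, each of the four terms sends different orders to different orders, so these bounds hold on $\cK_{\le k}$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:main}.}
\emph{Upper bound.} Replacing $P$ by $P^*P$, we may assume that $P$ is self-adjoint, of degree $d\ge1$. By \eqref{eq:regime} there are integers $\ell$ with $\ell/\log D\to\infty$ and $\ell^{3/2}/N\to0$. Put $k=d\ell$. Proposition \ref{prop:action} gives $P(Z)^\ell=W(P(\hat z)^\ell\Gamma_0)$, and shows that $P(\hat z)$ has norm at most $\|P(z)\|+o(1)$ on $\cK_{\le k}$. By Lemma \ref{lem:gram},
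\[
\bE\|P(Z)\|^{2\ell}\le D\,\bE\tr P(Z)^{2\ell}\le D\,e^{nk^2/N}\big(\|P(z)\|+o(1)\big)^{2\ell}.
\]
The $2\ell$-th root of $De^{nk^2/N}$ tends to $1$. Hence $\|P(Z)\|\le\|P(z)\|+o(1)$ with high probability, and $\|P(Z)\|$ is bounded in every $L^p$, $p<\infty$.

\emph{Concentration.} The event $\cE$ that all $\|Z_S\|\le3$ therefore has high probability. On it, $\|V_S\|\le3(D_S+\sqrt D)^2/D_S$. If $X\in\cE$ and $\|X-X'\|\le N^{1/4}$, then
\[
\|Z_S(X)-Z_S(X')\|\le\frac{2\|V_S(X)\|^{1/2}N^{1/4}+N^{1/2}}{D_S+\sqrt D}=O(N^{-1/4}).
\]
Let $Y$ be $\|P(Z)\|$, or the real or imaginary part of $\tr P(Z)$, and let $y$ be a median of $Y$. The sets $\cE\cap\{Y\le y\}$ and $\cE\cap\{Y\ge y\}$ eventually have probability at least $1/3$. By the Gaussian isoperimetric inequality, their $N^{1/4}$-neighborhoods have high probability. So $Y-y\to0$ in probability, and hence in every $L^p$, $p<\infty$. Lemma \ref{lem:gram} and Proposition \ref{prop:action} at fixed order give $\bE\tr P(Z)\to\langle\Gamma_0,P(z)\Gamma_0\rangle$. This proves the first limit in \eqref{eq:states}.

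\emph{Lower bound.} Fix $k$ and a unit vector $f\in\cK_{\le k}$, and put $R=\tr W(f)^*W(f)$. Then $\bE R\to1$. Moreover $R$ is bounded in $L^2$ by hypercontractivity \cite[Chapter 5]{Jan}, since it is a sum of squared moduli of polynomials of degree at most $2k$. With $y$ a median of $\|P(Z)\|$, we obtain
\[
\|P(z)f\|^2+o(1)=\bE\tr|P(Z)W(f)|^2\le\bE\big[\|P(Z)\|^2R\big]=y^2+o(1).
\]
Taking the supremum over $k$ and $f$ proves \eqref{eq:norm}.

\emph{The state $\psi$.} Let $Q=Q_{[n]}$. If $Q\Gamma=\Gamma$, the connected component of the root consists of the root and one inner vertex. The operators $L_S,L_S^*,Q_S$ only involve the component of the root, and they keep it connected. Hence $QP(z)Q=\langle\Gamma_*,P(z)\Gamma_*\rangle Q$. Since $z_{[n]}=Q$ and $\|Z_{[n]}-\psi\psi^*\|\to0$ in probability, the second limit in \eqref{eq:states} follows from \eqref{eq:norm}.\qed

\section{The balanced regime}\label{sec:balanced}
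\subsection{Freeness and outliers}
A set $S$ is \emph{balanced} if $0<c_S<\infty$. Its complement is then balanced too. Since $N\to\infty$, no balanced set strictly contains another. Consequently, if $S,T$ are balanced and $T\ne S,S^c$, then $T$ meets both $S$ and $S^c$.

Let $S_1,\dots,S_r$ be distinct balanced sets, with $r\ge2$. We write $c_i,L_i,Q_i$ for $c_{S_i},L_{S_i},Q_{S_i}$. By Theorem \ref{thm:main}, the matrices $M_i=V_{S_i}/D_{S_i^c}$ converge to
\begin{equation}\label{eq:m}
m_i=1+c_i^{-1/2}(L_i+L_i^*)+c_i^{-1}Q_i.
\end{equation}
Let $\mu_i$ be the Mar\v cenko--Pastur law of mean $1$ and variance $1/c_i$. It has an atom of mass $\max(0,1-c_i)$ at $0$ and no other atom. We say that the family has \emph{no outliers} if, for every self-adjoint polynomial $P$, the spectrum of $P(M)$ converges in probability to the support of its limiting eigenvalue distribution.

\begin{theorem}\label{thm:threshold}
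Assume \eqref{eq:regime}. The balanced family $M_1,\dots,M_r$ has no outliers if and only if
\begin{equation}\label{eq:threshold}
\sum_{i=1}^r\frac1{1+c_i}\le1.
\end{equation}
If no two of the $S_i$ are complementary, the $M_i$ converge in distribution to free elements with laws $\mu_i$, and they converge strongly to these elements if and only if \eqref{eq:threshold} holds.
\end{theorem}

To describe what happens beyond the threshold, define for $q\in[0,1]$
\begin{equation}
u_i(q)=\frac{1+c_i-\sqrt{(1+c_i)^2-4c_iq}}2,\qquad \Phi(q)=(r-1)q-\sum_{i=1}^ru_i(q),
\end{equation}
and let $q_*=\max\{q\in[0,1]:\Phi(q)\ge0\}$. The function $\Phi$ is strictly concave, with $\Phi(0)=0$ and $\Phi'(0)=\sum_i(1+c_i)^{-1}-1$. Thus $q_*=0$ exactly when \eqref{eq:threshold} holds.

Let $U=\bigcup_iS_i$, and let $\Pi$ be the projection onto the range of $V_U$. For large $N$ it has rank $D_{U^c}^2$ almost surely. If the sets cover all the parties, then $\Pi=\psi\psi^*$.

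\begin{theorem}\label{thm:recovery}
Assume \eqref{eq:regime}, and that no two of the balanced sets $S_i$ are complementary.
\begin{enumerate}
\item[(i)] Suppose $q_*>0$. For every small enough $\eps>0$, the $D_{U^c}^2$ lowest eigenvalues of $\sum_i(M_i+\eps)^{-1}$ are, with high probability, separated from the others by a gap bounded away from zero. Their spectral projection $\widehat\Pi$ satisfies
\[
\|\Pi\widehat\Pi\Pi-q(\eps)\Pi\|\to0\quad\text{in probability},
\]
where $q(\eps)$ is a constant and $q(\eps)\to q_*$ as $\eps\to0$.
\item[(ii)] Whatever the value of $q_*$, for every $\eta>0$ there is $C=C(\eta,c_1,\dots,c_r)$ with the following property. For every fixed self-adjoint polynomial $P$ and continuous $f:\bR\to[0,1]$, with high probability
\[
\langle\psi,f(P(M))\psi\rangle\le q_*+\eta+C\tr f(P(M)).
\]
\end{enumerate}
\end{theorem}

So $q_*$ is the largest part of $\psi$ that a fixed polynomial can place in a spectral window of negligible relative dimension. For $r=2$ and $c_1=c_2=c<1$ one finds $q_*=\min(1,2-2c)$. For $r=3$ and $c_1=c_2=c_3=1$ one finds $q_*=3/4$.

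For complementary marginals, put $\Delta_S=(V_S-V_{S^c})/\sqrt D$. The Schmidt decomposition shows that $\Delta_S\psi=0$. Let $f_\eps(x)=\max(0,1-|x|/\eps)$, and write $\rho_S^\phi=\Tr_{S^c}\phi\phi^*$.

\begin{theorem}\label{thm:stable}
Assume \eqref{eq:regime}, and let $S,T$ be balanced with $T\ne S,S^c$.
\begin{enumerate}
\item[(i)] For every $\eta>0$ there is $\eps>0$ such that, with high probability,
\[
\Big\|f_\eps(\Delta_S)\,\frac{V_T-D_{T^c}}{D_T}\,f_\eps(\Delta_S)-\psi\psi^*\Big\|\le\eta.
\]
\item[(ii)] There are $\gamma,C>0$, depending only on $c_S$ and $c_T$, such that with high probability $\Delta_S^2+\Delta_T^2\ge\gamma(1-\psi\psi^*)$ and all unit vectors $\phi\in\cH$ satisfy
\[
1-|\langle\phi,\psi\rangle|^2\le C\sum_{R}\Big\|\sqrt{\rho_R^\phi}-\sqrt{\rho_R^\psi}\Big\|_2^2\le C\sum_{R}\big\|\rho_R^\phi-\rho_R^\psi\big\|_1 .
\]
Here $R$ runs over $S,S^c,T,T^c$, and the Schatten norms are not normalized.
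\end{enumerate}
\end{theorem}

\subsection{Crossing marginals}
In this subsection no two of the $S_i$ are complementary.\\

\noindent{\bf Core decomposition.} We first recall the conditionally free product of \cite{BLS}. Let $\cA$ be the full unital free product of the algebras $\cA_i=C(\operatorname{supp}\mu_i)$. Let $h=(h_1,\dots,h_r)$, where $h_i\in\cA_i$ is a probability density with respect to $\mu_i$, and put $\nu_i=h_i\mu_i$. Writing $L^2_0$ for functions of mean zero, set
\[
\cF_h=\bC\Omega\oplus\bigoplus_{k\ge1}\ \bigoplus_{i_1\ne i_2\ne\cdots\ne i_k}L^2_0(\mu_{i_1})\otimes\cdots\otimes L^2_0(\mu_{i_{k-1}})\otimes L^2_0(\nu_{i_k}).
\]
Let $\cF^i$ be the sum of the terms with $i_1=i$. Let $e_i$ and $e_0$ be the projections onto $\cF^i$ and $\bC\Omega$. For each $i$ we have
\begin{equation}\label{eq:split}
\cF_h=L^2(\nu_i)\oplus\Big(L^2(\mu_i)\otimes\bigoplus_{j\ne i}\cF^j\Big),
\end{equation}
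and $\cA_i$ acts by multiplication on $L^2(\nu_i)$ and $L^2(\mu_i)$. This defines a representation $\pi_h$ of $\cA$, and a state $\varphi_h=\langle\Omega,\pi_h(\cdot)\Omega\rangle$.

Call $a=a_1\cdots a_k$ \emph{alternating} if $a_l\in\cA_{i_l}$, $\mu_{i_l}(a_l)=0$ and $i_l\ne i_{l+1}$ for all $l$. Together with $1$, such products span a dense subspace of $\cA$. By induction, $\pi_h(a)\Omega\in\bC\Omega\oplus\cF^{i_1}$. It follows that
\begin{equation}\label{eq:cfree}
\varphi_h(ba)=\nu_j(b)\varphi_h(a)\quad(b\in\cA_j,\ j\ne i_1),\qquad \varphi_h(a)=\prod_l\nu_{i_l}(a_l).
\end{equation}
For $I\subseteq[r]$, we write $\pi_I,\varphi_I$ for the choice $h_i(x)=x$ if $i\in I$ and $h_i=1$ otherwise. Then $\pi_\emptyset$ is the reduced free product representation, and $\tau=\varphi_\emptyset$ is the free product trace, which is faithful on $\pi_\emptyset(\cA)$ \cite{VDN}. We denote by $x_i$ the coordinate function in $\cA_i$.

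\begin{proposition}\label{prop:core}
The space $\ell^2(\cG)$ is an orthogonal sum of invariant subspaces, on each of which $(m_i)_i$ is unitarily equivalent to $(\pi_I(x_i))_i$ for some $I$, with $\Omega$ cyclic. On such a subspace, $Q_U=e_0$ if $I=[r]$, and $Q_U=0$ otherwise. The graphs $\Gamma_0$ and $\Gamma_*$ are the vectors $\Omega$ of subspaces with $I=\emptyset$ and $I=[r]$ respectively.
\end{proposition}
\begin{proof}
In $L_i\Gamma$, the root is joined to the new black vertex by exactly the colors of $S_i$. For $j\ne i$, the set $S_j$ meets both $S_i$ and $S_i^c$. Hence $Q_iL_i=L_i$ and $Q_jL_i=0$, and the $L_i$ have orthogonal ranges. Call a graph a \emph{core} if it lies in none of these ranges. Every graph is uniquely of the form $L_{i_1}\cdots L_{i_k}\Omega$ with $\Omega$ a core. The graphs with a given core $\Omega$ span an invariant subspace, on which
\begin{equation}\label{eq:Q}
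Q_i=L_iL_i^*+1_{i\in I}\,e_0,\qquad I=\{i:Q_i\Omega=\Omega\}.
\end{equation}
The vector $\Omega$ is cyclic for the $m_i$, by induction on the length of words.

Let $\Gamma$ be a graph of this subspace outside the range of $L_i$. On the span of the $L_i^l\Gamma$, $l\ge0$, the operator $m_i$ is a Jacobi matrix with off-diagonal entries $c_i^{-1/2}$. Its diagonal entries after the first are $1+c_i^{-1}$. If $\Gamma=\Omega$ and $i\in I$, the first is also $1+c_i^{-1}$, and the spectral measure of $\Gamma$ is the semicircle law $x\,d\mu_i(x)$. Otherwise the first entry is $1$, and the spectral measure is $\mu_i$. Sending $L_{i_1}^{l_1}\cdots L_{i_k}^{l_k}\Omega$, with $i_1\ne\cdots\ne i_k$, to the tensor product of the orthonormal polynomials of degrees $l_1,\dots,l_k\ge1$ gives the equivalence.

The sets $S_i$ meet pairwise, so $Q_U=Q_1\cdots Q_r$, and the claim on $Q_U$ follows from \eqref{eq:Q}. Finally, $\Gamma_0$ and $\Gamma_*$ are cores, with $Q_i\Gamma_0=0$ and $Q_i\Gamma_*=\Gamma_*$.
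\end{proof}

\begin{remark}
Take four parties of dimension $N$ and the sets $AB,AC,AD$. With the isometry $L=(L_1+L_2+L_3)/\sqrt3$, equations \eqref{eq:m} and \eqref{eq:Q} give
\[
m_1+m_2+m_3=4+\sqrt3\,(L+L^*)+(|I|-1)e_0 .
\]
This rank one perturbation creates an eigenvalue only for $|I|=3$, at $4+2+3/2$. Hence $N^{-2}\|V_{AB}+V_{AC}+V_{AD}\|\to15/2$, while the limiting density stops at $4+2\sqrt3\approx7.464$.
\end{remark}

\noindent{\bf Resolvent identities.} For $\omega\ge0$, put $R_i(x)=x/(1+\omega x)$. As $\omega$ grows, $g=\mu_i(R_i)$ decreases from $1$ to $0$. The continued fraction of the semicircle law $x\,d\mu_i$ gives
\[
1/g=1+\omega(1+c_i^{-1})-\omega^2g/c_i .
\]
With $g=1-q$ and $u=\omega g$, this reads $u^2-(1+c_i)u+c_iq=0$. By continuity from $\omega=0$, the relevant root is $u=u_i(q)$. So for $q\in(0,1)$ and $\omega=\omega_i(q):=u_i(q)/(1-q)$ we have
\begin{equation}\label{eq:R}
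\mu_i(R_i)=1-q,\qquad \mu_i(xR_i)=q/\omega_i,
\end{equation}
the second identity because $\omega_ixR_i=x-R_i$. The quadratic equation also gives $q-u_i=u_i(1-u_i)/c_i$. As $c_iq/(1+c_i)\le u_i\le q$ by convexity, we get
\begin{equation}\label{eq:penalty}
\frac1{1-q}-\frac{\omega_i}q=\frac{u_i(1-u_i)}{c_i\,q(1-q)}\ge\frac1{1+c_i}.
\end{equation}

\begin{lemma}\label{lem:schur}
If $b\in\cA_i$ is strictly positive, then $\pi_h(b^{-1})\ge\nu_i(b)^{-1}e_0+\mu_i(b)^{-1}(1-e_0-e_i)$.
\end{lemma}
\begin{proof}
Apply the inequality $|\int\xi|^2\le\int b\cdot\int|\xi|^2/b$ in each summand of \eqref{eq:split}.
\end{proof}

The next proposition bounds the part of $\varphi_I$ that is singular with respect to the trace.
\begin{proposition}\label{prop:upper}
For $t>0$, let $q_t=\max\{q\in[0,1]:\Phi(q)\ge-t\}$, so that $q_t\to q_*$ as $t\to0$. For every $I\subseteq[r]$ and every $y\in\cA$ with $0\le y\le1$,
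\[
\varphi_I(y)\le q_t+\tau(y)/t .
\]
\end{proposition}
\begin{proof}
Consider first strictly positive densities $h_i$, and put $B=\sum_ih_i^{-1}-(r-1)\in\cA$. We claim that
\begin{equation}\label{eq:SD}
\varphi_h(Ba)=\tau(a)\qquad(a\in\cA).
\end{equation}
Since $\nu_j(h_j^{-1})=1$, this holds for $a=1$. Let $a=a_1\cdots a_k$ be alternating. By \eqref{eq:cfree}, $\varphi_h(h_j^{-1}a)=\varphi_h(a)$ for the $r-1$ indices $j\ne i_1$, while $\varphi_h(h_{i_1}^{-1}a)=\mu_{i_1}(a_1)\varphi_h(a_2\cdots a_k)=0$. So $\varphi_h(Ba)=0=\tau(a)$, which proves \eqref{eq:SD}.

Let $G=(|B|+t)^{-1}$ and $F=BG$, so that $FG\le G$. For $a\ge0$, \eqref{eq:SD} and the trace property give
\[
0\le\varphi_h\big((1-F)a(1-F)\big)=\varphi_h(a)-2\tau(Ga)+\tau(FGa)\le\varphi_h(a)-\tau(Ga).
\]
Taking $a=1-y$, we obtain
\begin{equation}\label{eq:ac}
\varphi_h(y)\le q+\tau(y)/t,\qquad\text{where } q=1-\tau(G).
\end{equation}

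We now identify $q$. Lemma \ref{lem:schur} in the representation $\pi_\emptyset$, with $b=h_i$, gives $\pi_\emptyset(B)\ge e_0$. So $1-q=\langle\Omega,(\pi_\emptyset(B)+t)^{-1}\Omega\rangle$ lies in $(0,1)$ and is analytic in $t>0$. For $s\in(0,1)$, define $\omega_i^h(s)>0$ by $\mu_i(h_i/(1+\omega_i^hh_i))=1-s$, and put
\[
u_i^h(s)=(1-s)\,\omega_i^h(s)=\mu_i\Big(\frac{\omega_i^hh_i}{1+\omega_i^hh_i}\Big).
\]
This is an increasing analytic function of $s$. The $h_i^{-1}$ are free under $\tau$. For large $t$, the additivity of the $R$-transform \cite{VDN} reads $r-1-t=(r-1)/(1-q)-\sum_i\omega_i^h(q)$, that is,
\begin{equation}\label{eq:Rtransform}
(r-1)q-\sum_iu_i^h(q)=-t(1-q).
\end{equation}
By analyticity, this holds for every $t>0$.

Now let $h$ be the densities defining $\varphi_I$, and apply the above to $h^\eps_i=(h_i+\eps)/(1+\eps)$. As $\eps\to0$, we have $\varphi_{h^\eps}\to\varphi_I$ pointwise by \eqref{eq:cfree}. Also $u_i^{h^\eps}(s)$ tends to $u_i(s)$ if $i\in I$, and to $s\ge u_i(s)$ otherwise. Let $\bar q$ be a limit point of the corresponding numbers $q$. Since the $u_i^{h^\eps}$ are increasing and the $u_i$ are continuous on $[0,1]$, equation \eqref{eq:Rtransform} gives $\Phi(\bar q)\ge-t$. So $\bar q\le q_t$, and \eqref{eq:ac} concludes the proof.
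\end{proof}

The bound is attained by the sum of the inverses. Put $B_\eps=\sum_i(x_i+\eps)^{-1}-(r-1)$.
\begin{proposition}\label{prop:ground}
Suppose $q_*>0$, and let $E_*=-\Phi(q_*)\le0$. There is $\gamma>E_*$ such that, for all small $\eps>0$, the following holds. For $I\ne[r]$ we have $\pi_I(B_\eps)\ge\gamma$. The spectrum of $\pi_{[r]}(B_\eps)$ below $\gamma$ consists of one simple eigenvalue, which is at most $E_*$. The squared overlap $q(\eps)$ of its unit eigenvector with $\Omega$ tends to $q_*$ as $\eps\to0$.
\end{proposition}
\begin{proof}
\emph{A lower bound.} Fix $q\in(0,q_*)$, so that $\Phi(q)>0$, and let $\omega_i=\omega_i(q)$. We apply Lemma \ref{lem:schur} to $b=((x+\eps)^{-1}+\omega_i)^{-1}$, which tends uniformly to $R_i$ as $\eps\to0$. Summing over $i$ and using \eqref{eq:R}, we find
\[
\pi_I(B_\eps)+r-1+\sum_i\omega_i\ge\frac{r-1}{1-q}(1-e_0)+\Big(\sum_{i\in I}\frac{\omega_i}q+\frac{r-|I|}{1-q}\Big)e_0-o(1).
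\]
Since $(1-q)\sum_i\omega_i=(r-1)q-\Phi(q)$, this and \eqref{eq:penalty} give
\begin{equation}\label{eq:lower}
\pi_I(B_\eps)\ge\frac{\Phi(q)}{1-q}(1-e_0)+\Big(-\frac{\Phi(q)}q+\sum_{i\notin I}\frac1{1+c_i}\Big)e_0-o(1).
\end{equation}
Either $q_*=1$ or $\Phi(q_*)=0$, so $-\Phi(q)/q\to E_*$ as $q\to q_*$. Choosing $q$ close to $q_*$, we obtain $\gamma>E_*$ such that, for small $\eps$, $\pi_I(B_\eps)\ge\gamma$ when $I\ne[r]$, and the quadratic form of $\pi_{[r]}(B_\eps)$ is at least $\gamma$ on $\Omega^\perp$.

\emph{A test vector.} We next find $\xi\ne0$ with $\langle\xi,\pi_{[r]}(B_\eps)\xi\rangle\le E_*\|\xi\|^2$. If $q_*=1$, then $\xi=\Omega$ works, because $\mu_i(x/(x+\eps))\le\min(1,c_i)=u_i(1)$.

If $q_*<1$, then $E_*=0$. We take $q=q_*$ in \eqref{eq:R} and put
\[
\xi=\Omega+\sum_{k\ge1}\ \sum_{i_1\ne\cdots\ne i_k}\Big(\frac{R_{i_1}}{1-q}-1\Big)\otimes\cdots\otimes\Big(\frac{R_{i_{k-1}}}{1-q}-1\Big)\otimes\Big(\frac{R_{i_k}}{\nu_{i_k}(R_{i_k})}-1\Big).
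\]
Let $v_i=\mu_i(R_i^2)/(1-q)^2-1$. The generating function of words without two equal consecutive letters is $(1-\sum_iv_i/(1+v_i))^{-1}$, so $\xi$ has finite norm if $\sum_iv_i/(1+v_i)<1$. Differentiating \eqref{eq:R} gives $\omega_i'(q)=1/\mu_i(R_i^2)$. Hence, by strict concavity of $\Phi$,
\[
\sum_i\frac{v_i}{1+v_i}-1=(1-q)^2\frac{d}{dq}\frac{\Phi(q)}{1-q}\Big|_{q=q_*}=(1-q_*)\Phi'(q_*)<0 .
\]
In the decomposition \eqref{eq:split}, the vector is
\[
\xi=\frac{R_i}{\nu_i(R_i)}\oplus\Big(\frac{R_i}{1-q}\otimes(1-e_0-e_i)\xi\Big).
\]
As $R_i^2\,((x+\eps)^{-1}+\omega_i)\le R_i$, we get
\[
\big\langle\xi,\pi_{[r]}\big((x_i+\eps)^{-1}+\omega_i\big)\xi\big\rangle\le\frac{\omega_i}q+\frac{\|\xi\|^2-1-\|e_i\xi\|^2}{1-q}.
\]
We sum over $i$ and use $\sum_i\omega_i=(r-1)q/(1-q)$. The result is $\langle\xi,\pi_{[r]}(B_\eps)\xi\rangle\le0$.

\emph{Conclusion.} The min-max principle now gives the claim on the spectrum. Evaluating \eqref{eq:lower} on the eigenvector, whose eigenvalue is at most $0$, gives $q(\eps)\ge q-o(1)$ for every $q\in(0,q_*)$. Let $\chi:\bR\to[0,1]$ be continuous, equal to $1$ on $(-\infty,E_*]$ and to $0$ on $[\gamma,\infty)$. Then $y=\chi(B_\eps)$ has $\tau(y)=0$ and $\varphi_{[r]}(y)=q(\eps)$. So $q(\eps)\le q_*$ by Proposition \ref{prop:upper}.
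\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:recovery}.}
By \eqref{eq:states} and Proposition \ref{prop:core}, the normalized trace converges to $\tau$ and the state $\psi$ converges to $\varphi_{[r]}$. So (ii) follows from Proposition \ref{prop:upper}, with $C=1/t$ for some $t$ such that $q_t<q_*+\eta$.

For (i), note that $U\supsetneq S_1$, so $c_U=0$ and $z_U=Q_U$. The nonzero eigenvalues of $V_U$ are those of $V_{U^c}$, or $\|X\|^2$ if $U=[n]$. They are $D_U(1+o(1))$ with high probability, so $\|Z_U-\Pi\|\to0$ in probability.

By Theorem \ref{thm:main} and Propositions \ref{prop:core} and \ref{prop:ground}, the spectrum of $\sum_i(M_i+\eps)^{-1}-(r-1)$ avoids each compact subset of $(E_*,\gamma)$ with high probability. Let $\widehat\Pi$ be its spectral projection below the middle of this gap, and let $\hat p$ be the corresponding projection on $\ell^2(\cG)$. Both $\hat p$ and $Q_U$ vanish on the subspaces with $I\ne[r]$, and have rank one on those with $I=[r]$. Thus $Q_U\hat pQ_U=q(\eps)Q_U$ and $\hat pQ_U\hat p=q(\eps)\hat p$. By Theorem \ref{thm:main},
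\[
\|\Pi\widehat\Pi\Pi-q(\eps)\Pi\|\to0,\qquad\|\widehat\Pi\Pi\widehat\Pi-q(\eps)\widehat\Pi\|\to0
\]
in probability. For small $\eps$ we have $q(\eps)>0$, so $\Pi$ and $\widehat\Pi$ have the same rank with high probability.\qed

\subsection{Complementary marginals}
Let $S_1=S$ be balanced and $S_2=S^c$, so that $c_1c_2=1$. The limit of $\Delta_S$ is $\delta_S=\sqrt{c_1}\,m_1-\sqrt{c_2}\,m_2$. Put $Q=Q_{[n]}$, and let $E_S$ be the projection onto the span of the graphs lying in the range of $L_1$ or of $L_2$. Note that $QL_R=0$ for every $R$.

\begin{lemma}\label{lem:pair}
We have $\delta_SQ=0$. Moreover $\|f_\eps(\delta_S)(1-E_S)-Q\|\to0$ as $\eps\to0$, at a rate controlled by $c_S$ alone.
\end{lemma}
\begin{proof}
We first check the relations
\begin{equation}\label{eq:relations}
L_1L_2=L_2L_1,\qquad Q_1L_2=L_2Q_1,\qquad L_1Q=L_2Q,\qquad L_1^*L_2=L_2L_1^*+Q,
\end{equation}
which also hold with $1$ and $2$ exchanged. The first two hold because the two insertions move disjoint sets of edges of the root. If $Q\Gamma=\Gamma$, the component of the root in both $L_1\Gamma$ and $L_2\Gamma$ is a square whose sides carry alternately the colors of $S$ and of $S^c$. This is the third relation. For the fourth, observe that $L_2\Gamma$ is in the range of $L_1$ exactly when $\Gamma$ has an inner black vertex joined to the root by all of $S$, and to a single white vertex $v$ by all of $S^c$. If $v$ is inner, this means that $\Gamma$ is in the range of $L_1$. If $v$ is the root, it means that $Q\Gamma=\Gamma$. The first and third relations then give the fourth.

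On the range of $Q$ we have $Q_1=Q_2=1$, $L_1^*=L_2^*=0$ and $L_1=L_2$. So $\delta_SQ=0$ by \eqref{eq:m}, and $f_\eps(\delta_S)Q=Q$. It remains to bound $f_\eps(\delta_S)(1-E_S-Q)$.

Let $\Gamma$ run over the graphs with $E_S\Gamma=Q\Gamma=0$. By \eqref{eq:relations}, $L_1^*L_2^l\Gamma=L_2^*L_1^l\Gamma=0$ for all $l\ge0$. Hence the vectors $L_1^kL_2^l\Gamma$ are orthonormal. For each $\Gamma$ they span an invariant copy of $\ell^2(\mathbb N)\otimes\ell^2(\mathbb N)$, on whose two factors $m_1$ and $m_2$ act by the Jacobi matrices met in the proof of Proposition \ref{prop:core}. Therefore
\[
\|f_\eps(\delta_S)(1-E_S-Q)\|^2\le\max_{\nu_i\in\{\mu_i,\,x\mu_i\}}\iint f_\eps\big(\sqrt{c_1}\,x-\sqrt{c_2}\,y\big)^2\,d\nu_1(x)\,d\nu_2(y).
\]
As $c_1c_2=1$, one of $\mu_1,\mu_2$ has no atom. So the line $\sqrt{c_1}\,x=\sqrt{c_2}\,y$ has measure zero, and the right-hand side tends to $0$.
\end{proof}

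\noindent{\bf Proof of Theorem \ref{thm:stable}.}
(i) The set $T$ meets $S$ and $S^c$, so $Q_TL_S=Q_TL_{S^c}=0$. Hence $Q\le Q_T\le1-E_S$. By Lemma \ref{lem:pair}, as $\eps\to0$ we have in norm
\[
f_\eps(\delta_S)Q_T\to Q,\qquad f_\eps(\delta_S)L_T=f_\eps(\delta_S)Q_TL_T\to QL_T=0 .
\]
The limit of $(V_T-D_{T^c})/D_T$ is $Q_T+\sqrt{c_T}\,(L_T+L_T^*)$. Multiplied on both sides by $f_\eps(\delta_S)$, this operator tends to $Q$, which is the limit of $\psi\psi^*$. We conclude by Theorem \ref{thm:main}.

(ii) The same argument gives $Q_{T^c}\le1-E_S$, so $E_SE_T=0$. Choose $\eps\le1$ such that the norm in Lemma \ref{lem:pair} is at most $1/4$ for both $S$ and $T$. If $Q\xi=0$, then
\[
\|(1-E_S)\xi\|\le\|(1-E_S)f_\eps(\delta_S)\xi\|+\|(1-f_\eps(\delta_S))\xi\|\le\tfrac14\|\xi\|+\eps^{-1}\|\delta_S\xi\|,
\]
and likewise for $T$. Since $\|\xi\|\le\|(1-E_S)\xi\|+\|(1-E_T)\xi\|$, we get $\|\delta_S\xi\|^2+\|\delta_T\xi\|^2\ge\eps^2\|\xi\|^2/8$. As $\delta_SQ=\delta_TQ=0$, it follows that $\delta_S^2+\delta_T^2+Q\ge\eps^2/8$. By Theorem \ref{thm:main}, with high probability $\Delta_S^2+\Delta_T^2+\psi\psi^*\ge\gamma:=\eps^2/16$. Since $\Delta_S\psi=\Delta_T\psi=0$, this is the first claim.

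Now view $\psi$ and $\phi$ as $D_S\times D_{S^c}$ matrices $\Psi$ and $Y$. Put $a=(\Psi\Psi^*)^{1/2}$ and $b=(\Psi^*\Psi)^{1/2}$, and define $a',b'$ in the same way from $Y$. Thus $a^2=\rho_S^\psi$, and $b^2$ is the transpose of $\rho^\psi_{S^c}$. The vector $\Delta_S\phi$ corresponds to $\|X\|^2D^{-1/2}(a^2Y-Yb^2)$. With the polar decomposition $Y=Jb'=a'J$, we have
\[
a^2Y-Yb^2=a(aY-Yb)+(aY-Yb)b,\qquad aY-Yb=aJ(b'-b)+(a-a')Jb.
\]
Since $\|a\|^2=\|b\|^2=\|V_S\|/\|X\|^2$, we obtain
\[
\|\Delta_S\phi\|\le\frac{2\|V_S\|}{\sqrt D}\big(\|a-a'\|_2+\|b-b'\|_2\big).
\]
The prefactor is bounded in terms of $c_S$ with high probability, and the same estimate holds for $T$. Together with $\gamma(1-|\langle\phi,\psi\rangle|^2)\le\|\Delta_S\phi\|^2+\|\Delta_T\phi\|^2$, this gives the first stability bound. The second follows from the Powers--St{\o}rmer inequality $\|\sqrt\rho-\sqrt{\rho'}\|_2^2\le\|\rho-\rho'\|_1$.\qed\\

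\noindent{\bf Proof of Theorem \ref{thm:threshold}.}
Suppose first that no two sets are complementary. By Theorem \ref{thm:main} and Proposition \ref{prop:core}, the limiting distribution is the free product $\tau$.

Assume \eqref{eq:threshold}, so that $q_*=0$. Let $\pi_I$ occur in Proposition \ref{prop:core}, and let $\pi_\emptyset(a)=0$. For all $b\in\cA$ we have $\tau(b^*a^*ab)=0$, so $\varphi_I(b^*a^*ab)=0$ by Proposition \ref{prop:upper}. By cyclicity, $\pi_I(a)=0$. Thus $\pi_I$ factors through $\pi_\emptyset$, and $\|P(m)\|=\|\pi_\emptyset(P(x))\|$ for every $P$. This is strong convergence to the free family. As $\tau$ is faithful on $\pi_\emptyset(\cA)$, there are no outliers.

If \eqref{eq:threshold} fails, Proposition \ref{prop:ground} gives an eigenvalue of $\pi_{[r]}(B_\eps)$ strictly below the spectrum of $\pi_\emptyset(B_\eps)$. This persists when $(x+\eps)^{-1}$ is replaced by a close enough real polynomial. By Theorem \ref{thm:main} there is an outlier, and strong convergence to the free family fails.

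Suppose now that the family contains a complementary pair. This pair contributes exactly $1$ to the sum in \eqref{eq:threshold}, so \eqref{eq:threshold} holds if and only if $r=2$. If $r=2$, the matrices $M_1,M_2$ act on different tensor factors. Their joint spectrum and joint eigenvalue distribution are the products of the individual ones, and a single Wishart matrix has no outliers. So the family has none. If $r\ge3$, Theorem \ref{thm:stable}(i) and polynomial approximation give a self-adjoint $P$ with $\|P(M)-\psi\psi^*\|\le1/4$ with high probability. Then $P(M)$ has one eigenvalue at least $3/4$, and all its other eigenvalues lie in $[-1/4,1/4]$. This eigenvalue is an outlier.\qed

\end{document}
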